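# The Price of Individual Blame in Strategic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao gave a finite axiomatization of coalition blameworthiness in one-shot games. We determine how far it extends to individual blame, that is, to membership in a minimal blamable coalition. For a fixed finite set of agents, the logic of individual blame and necessity is finitely axiomatizable if and only if there are at most two agents. Keeping the coalition modalities restores finite axiomatizability, but for $n\ge 3$ agents some axiom must then mention $\binom{n}{\lfloor n/2\rfloor}$ coalitions, and this bound is exact. When the set of agents is part of the input, satisfiability is $\Sigma_3^p$-complete for the original logic, EXPTIME-complete for individual blame, and NEXPTIME-complete once the language can say that two agents belong to the same minimal blamable coalition.

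## Introduction

On the evening of March 6, 1987, the ferry *Herald of Free Enterprise* left Zeebrugge with her bow doors open and capsized, with the loss of nearly two hundred lives. The assistant bosun, whose job was to close the doors, was asleep in his cabin (Sheen 1987).

Naumov and Tao (2019) call a coalition blamable for a true statement if it had a strategy to prevent that statement. In this sense the assistant bosun is blamable for the accident. So is the coalition consisting of him and any one passenger, because a larger coalition can do whatever a smaller one can. Hence, belonging to a blamable coalition says nothing against a person. What separates the two is that the passenger belongs to no *minimal* blamable coalition. We call the members of minimal blamable coalitions *culprits*, and we ask whether Naumov and Tao's completeness theorem can be extended to statements about them.

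### Minimal Coalitions

Minimality is a standard way to pass from groups to individuals. Halpern (2016) requires causes to be minimal and treats their components as parts of a cause. Yazdanpanah et al. (2019) build minimality into group responsibility. Baier, Funke, and Majumdar (2021) give a player positive responsibility exactly when she belongs to a minimal responsible coalition. They show that testing this *in a given game* is in NP. Gladyshev et al. (2023) give a complete and decidable logic of group responsibility for excessive risk. Naumov and Tao (2018) note that their own modality does not impose minimality.

We know of no earlier results on the axiomatizability or satisfiability of the culprit modality, or on the complexity of the original logic.

### Axiomatizability and Complexity

Naumov and Tao's system has finitely many axiom schemes, each of which mentions at most three coalitions. We prove three limits on extending it. All of them concern their class of games, with finitely many agents.

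1. The logic of culprits and necessity has a finite axiomatization for one or two agents and none for three or more (Theorem 1).
2. With the coalition modalities added, the largest number of coalitions in one axiom is $\binom{n}{\lfloor n/2\rfloor}$ in the best axiomatization for $n\ge3$ agents (Theorem 2).
3. With the agents given in the input, satisfiability rises from $\Sigma_3^p$-complete for coalitions to EXPTIME-complete for culprits and to NEXPTIME-complete for pairs of accomplices (Theorem 3).

Coalition logic is PSPACE-complete (Pauly 2002) and ATL is EXPTIME-complete (Walther et al. 2006), but those logics describe sequences of moves. Our exponential lower bounds use a single move and no nested modalities. The source of hardness is that only *disjoint* coalitions can combine their strategies. A claim that an agent is not a culprit removes her from a coalition, so she becomes available for another combination. Repeating these two steps simulates a long computation.

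Several of our tools are borrowed. The veto games below are a version of Naumov and Tao's canonical game. Refuting finite axiomatizability with a structure whose small subalgebras are representable goes back to Monk (1964). Herzig and Schwarzentruber (2008) obtained such a refutation for a different logic of agency, group STIT. The counting in Theorem 2 follows the analysis of monotone Boolean functions by Korobkov (1965) and Hansel (1966).

### Paper Outline

The next section defines the languages and their semantics. We then describe veto games, which supply almost all of our examples. The three sections after that prove the three theorems. The last section concludes.

## Syntax and Semantics

Throughout, $\mathcal A$ is a finite set of $n\ge1$ agents, and coalitions are subsets of $\mathcal A$. There are countably many propositional variables.

**Definition 1.** Language $\Phi$ is given by the grammar
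$$\varphi ::= p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf N\varphi\mid\mathsf B_C\varphi\mid\mathsf R_D\varphi,$$
where $C,D\subseteq\mathcal A$ and $D\neq\varnothing$. Its sublanguages $\Phi_B$, $\Phi_R$, and $\Phi_{BR}$ all contain $\mathsf N$. In addition, $\Phi_B$ has the modalities $\mathsf B_C$, $\Phi_R$ has the single-agent modalities $\mathsf R_a=\mathsf R_{\{a\}}$, and $\Phi_{BR}$ has both.

Language $\Phi_B$ is that of Naumov and Tao (2019), and so is the next definition. We write $\overline{\mathsf N}$ for $\neg\mathsf N\neg$.

**Definition 2.** A *game* $(\Delta,\Omega,P,\pi)$ consists of a nonempty set $\Delta$ of actions, a set $\Omega$ of outcomes, a set $P\subseteq\Delta^{\mathcal A}\times\Omega$ of plays, and a set $\pi(p)\subseteq P$ for each variable $p$.

**Definition 3.** Coalition $C$ *can prevent* a set $Z\subseteq P$ if there is $s\in\Delta^C$ such that $Z$ contains no play $(\delta,\omega)$ in which $\delta$ extends $s$. The set $\mathrm{cul}(Z)$ of *culprits* is the union of the inclusion-minimal coalitions that can prevent $Z$.

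We apply both notions to a formula by identifying it with the set of plays that satisfy it.

**Definition 4.** A play satisfies $p$ if it belongs to $\pi(p)$. The Boolean connectives are classical. A play satisfies

1. $\mathsf N\varphi$ if all plays satisfy $\varphi$,
2. $\mathsf B_C\varphi$ if it satisfies $\varphi$ and $C$ can prevent $\varphi$,
3. $\mathsf R_D\varphi$ if it satisfies $\varphi$ and $D$ is a subset of a minimal coalition that can prevent $\varphi$.

A formula is *valid* if every play of every game satisfies it, and *satisfiable* if some play of some game does.

Thus $\mathsf R_a\varphi$ says that $a$ is a culprit of the true statement $\varphi$, and $\mathsf R_{\{a,b\}}\varphi$ says that $a$ and $b$ are accomplices. The abbreviation
$$\mathsf{Only}_C\,\varphi:=\varphi\wedge\bigwedge_{a\in C}\mathsf R_a\varphi\wedge\bigwedge_{a\notin C}\neg\mathsf R_a\varphi$$
says that $\varphi$ is true and $\mathrm{cul}(\varphi)=C$. We use the next lemma throughout, often without mention.

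**Lemma 1.** *In every game:*

1. *If pairwise disjoint subsets $C_1,\dots,C_k$ of $C$ can prevent $Z_1,\dots,Z_k$, respectively, then $C$ can prevent every subset of $Z_1\cup\dots\cup Z_k$.*
2. *The empty coalition can prevent only the empty set.*
3. *If $C$ can prevent $Z$, then so can $C\cap\mathrm{cul}(Z)$.*
4. *A nonempty set can be prevented by some coalition if and only if it has a culprit.*

**Proof.** For item 1, combine the $k$ strategies and give the other members of $C$ arbitrary actions. Item 2 holds because every profile extends the empty one. For item 3, take a minimal subset of $C$ that can prevent $Z$. Item 4 follows from item 2 and the finiteness of $\mathcal A$. ⊠

**Definition 5.** An *axiomatization* of a language is a set of its formulae, called axioms, with the following property. The formulae derivable from the axioms and the propositional tautologies by Modus Ponens, Necessitation for $\mathsf N$, and substitution are exactly the valid formulae of the language.

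The completeness theorem of Naumov and Tao (2019) gives a finite axiomatization of $\Phi_B$. It consists of the S5 axioms for $\mathsf N$ and six schemes for $\mathsf B$, each with at most three coalitions. One of them is Monotonicity: $\mathsf B_Cp\to\mathsf B_Dp$ for $C\subseteq D$.

Further inference rules, closed under substitution, would not affect our lower bounds. This follows by a device familiar from unification in S5. Suppose that a sound and complete system has a rule with conclusion $\beta$, and let $\alpha$ be the conjunction of its premises. If the rule is ever applied, then $\sigma(\alpha)$ is valid for some substitution $\sigma$. Put
$$\tau(p)=(\mathsf N\alpha\wedge p)\vee(\neg\mathsf N\alpha\wedge\sigma(p)).$$
In a game where $\mathsf N\alpha$ holds, $\tau$ acts as the identity, and in any other game it acts as $\sigma$. So $\tau(\alpha)$ is valid. By completeness, the rule, and soundness, $\tau(\beta)$ is valid. Hence $\mathsf N\alpha\to\beta$ is valid. This axiom can replace the rule, and it uses no new variables or coalitions.

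## Veto Games

A *veto* on a set $\Omega$ is a pair $(D,Y)$ with $D\subseteq\mathcal A$ and $Y\subseteq\Omega$. A *packing inside $C$* is a set of vetoes whose coalitions are pairwise disjoint subsets of $C$. It *covers* the union of its second components, and every subset of that union.

**Definition 6.** Let $V$ be a set of vetoes on $\Omega$. The *veto game* has outcomes $\Omega$ and actions $V\cup\{\mathit{pass}\}$. Profile $\delta$ *casts* $(D,Y)\in V$ if $\delta(a)=(D,Y)$ for all $a\in D$. A pair $(\delta,\omega)$ is a play if $\omega\notin Y$ for every veto $(D,Y)$ that $\delta$ casts.

In a veto game, we identify $Z\subseteq\Omega$ with the set of plays whose outcome lies in $Z$. If everybody passes, only vetoes with the empty coalition are cast. So every outcome that none of these vetoes excludes occurs in a play.

**Lemma 2.** *In a veto game, $C$ can prevent $Z\subseteq\Omega$ if and only if some packing $S\subseteq V$ inside $C$ covers $Z$.*

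**Proof.** Given $S$, let each member of $C$ choose the veto of $S$ whose coalition contains her, and pass if there is none. Every profile extending these choices casts all of $S$.

Conversely, let $s\in\Delta^C$ prevent $Z$, and extend it to $\delta$ by letting all other agents pass. The vetoes cast by $\delta$ form a packing inside $C$. If it failed to cover some $\omega\in Z$, then $(\delta,\omega)$ would be a play in $Z$. ⊠

To show that a formula is not derivable, we also need interpretations that do not come from games.

**Definition 7.** A *structure* $(\Omega,W,K)$ has a nonempty set $\Omega$ and assigns to each $Z\subseteq\Omega$ a family of coalitions $W(Z)$ and a set of agents $K(Z)$. A valuation of the variables by subsets of $\Omega$ extends to truth sets $\|\varphi\|$ for $\varphi\in\Phi_{BR}$. The Boolean connectives are classical, and

- $\|\mathsf N\varphi\|=\Omega$ if $\|\varphi\|=\Omega$,
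- $\|\mathsf B_C\varphi\|=\|\varphi\|$ if $C\in W(\|\varphi\|)$,
- $\|\mathsf R_a\varphi\|=\|\varphi\|$ if $a\in K(\|\varphi\|)$.

In all other cases these three sets are empty. A formula *holds* in the structure if its truth set is $\Omega$ under every valuation.

The formulae that hold in a structure include the tautologies and are closed under the three rules of Definition 5.

**Definition 8.** A structure is *genuine* if $K(Z)$ is always the union of the minimal members of $W(Z)$, and

- (a) $\varnothing\in W(Z)$ if and only if $Z=\varnothing$;
- (b) if $C\in W(Z)$, $C\subseteq D$, and $Y\subseteq Z$, then $D\in W(Y)$;
- (c) if $C\in W(Y)$ and $D\in W(Z)$ are disjoint, then $C\cup D\in W(Y\cup Z)$.

**Lemma 3.** *Every valid formula of $\Phi_{BR}$ holds in every genuine structure.*

**Proof.** Take the veto game of all pairs $(C,Z)$ with $\varnothing\ne C\in W(Z)$. Every outcome occurs in a play. By Lemma 2 and (a)–(c), coalition $C$ can prevent $Z$ if and only if $C\in W(Z)$. Given a valuation, let $\pi(p)$ be the set of plays with outcome in $\|p\|$. By induction on $\varphi$, a play $(\delta,\omega)$ satisfies $\varphi$ if and only if $\omega\in\|\varphi\|$. ⊠

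## Axioms for Individual Blame

### Two Agents

Let $\mathcal A=\{a,b\}$, and let $d$ range over $\mathcal A$. Define
$$\mathsf{Any}\,\varphi:=\overline{\mathsf N}\mathsf R_a\varphi\vee\overline{\mathsf N}\mathsf R_b\varphi,$$
$$\mathsf{Solo}_d(\varphi,\varphi'):=\overline{\mathsf N}\mathsf R_d\varphi\wedge\mathsf N(\varphi\to\varphi')\wedge\neg(\overline{\mathsf N}\mathsf R_a\varphi'\leftrightarrow\overline{\mathsf N}\mathsf R_b\varphi').$$
We add the following schemes to the S5 axioms for $\mathsf N$.

1. Truth: $\mathsf R_d\varphi\to\varphi$.
2. Equal Treatment: $\overline{\mathsf N}\mathsf R_d\varphi\wedge\mathsf N(\varphi\leftrightarrow\psi)\to(\psi\to\mathsf R_d\psi)$.
3. Inheritance: $\mathsf{Any}\,\psi\wedge\mathsf N(\varphi\to\psi)\wedge\overline{\mathsf N}\varphi\to\mathsf{Any}\,\varphi$.
4. Solo Inheritance: $\mathsf{Solo}_d(\psi,\psi')\wedge\mathsf N(\varphi\to\psi)\wedge\overline{\mathsf N}\varphi\to\overline{\mathsf N}\mathsf R_d\varphi$.
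5. Combination: $\mathsf{Solo}_a(\varphi,\varphi')\wedge\mathsf{Solo}_b(\psi,\psi')\to\mathsf{Any}(\varphi\vee\psi)$.

**Lemma 4.** *For two agents, these axioms form an axiomatization of $\Phi_R$.*

**Proof.** *Soundness.* Suppose that $\mathsf{Solo}_d(\varphi,\varphi')$ is true. The only culprit of $\varphi'$ can prevent $\varphi'$ alone, and hence can prevent $\varphi$ alone. So $\{a,b\}$ is not minimal for $\varphi$. Since $d$ is a culprit of $\varphi$, it follows that $\{d\}$ can prevent $\varphi$. With this observation, all five schemes follow from Definition 4 and Lemma 1.

*Completeness.* Let $\omega_0$ be a maximal consistent set, and let $\Omega$ consist of the maximal consistent sets that contain $\{\varphi\mid\mathsf N\varphi\in\omega_0\}$. Call the sets $|\varphi|=\{\omega\in\Omega\mid\varphi\in\omega\}$ *definable*. As usual in S5, $\omega_0\in\Omega$, and $\mathsf N\varphi$ belongs to a given member of $\Omega$ if and only if $|\varphi|=\Omega$.

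Put $K(|\varphi|)=\{d\mid\overline{\mathsf N}\mathsf R_d\varphi\in\omega_0\}$. By Truth and Equal Treatment, $K$ is well defined, and
$$\mathsf R_d\varphi\in\omega\quad\text{if and only if}\quad\varphi\in\omega\text{ and }d\in K(|\varphi|).\tag{1}$$

Call a definable set *low* if it is contained in a definable set $Y$ for which $K(Y)$ has exactly one element. Consider the veto game with the following vetoes:

- $(\{a,b\},Z)$ for every definable $Z$ with $K(Z)\neq\varnothing$;
- $(\{d\},Z)$ for every low $Z$ and every $d\in K(Z)$.

Let $Z$ be definable and nonempty. By Lemma 2 and Solo Inheritance, $\{d\}$ can prevent $Z$ if and only if $Z$ is low and $d\in K(Z)$. By Lemma 2, Combination, and Inheritance, $\{a,b\}$ can prevent $Z$ if and only if $K(Z)\ne\varnothing$.

If $Z$ is low, then $K(Z)\neq\varnothing$ by Inheritance, so the minimal coalitions for $Z$ are the singletons of members of $K(Z)$. If $Z$ is not low, then $K(Z)$ is $\varnothing$ or $\{a,b\}$, and no single agent can prevent $Z$. In both cases $\mathrm{cul}(Z)=K(Z)$.

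Interpret each variable $p$ as $|p|$. By induction and (1), a play $(\delta,\omega)$ satisfies $\varphi$ if and only if $\varphi\in\omega$. Since $\omega_0$ occurs in a play, every consistent formula is satisfiable. ⊠

### Three or More Agents

Suppose that $a$ and $b$ are the only culprits of a statement. It may be that either can prevent it alone, or that they must act together. With a third agent, this hidden difference can be passed along an arbitrarily long chain of statements.

Fix distinct agents $a,b,c$ and an integer $m\ge8$. Let $\Omega=\{u,w,x_1,\dots,x_m\}$, and put
$$U=\{u,x_1\},\qquad T_j=\{w,x_j\},\qquad E_j=\{x_j,x_{j+1}\},\qquad F=E_{m-3}\cup E_{m-1}.$$
Here $1\le j\le m$ for $T_j$ and $1\le j<m$ for $E_j$. We call the sets $E_j$ *edges*. Take a variable $p_y$ for each $y\in\Omega$, write $p_Z=\bigvee_{y\in Z}p_y$, and let
$$\chi_m:=\overline{\mathsf N}\,\mathsf{Only}_{\{a\}}p_U\wedge\bigwedge_{j\le m}\overline{\mathsf N}\,\mathsf{Only}_{\{c\}}p_{T_j}\wedge\bigwedge_{j<m}\overline{\mathsf N}\,\mathsf{Only}_{\{a,b\}}p_{E_j}\wedge\overline{\mathsf N}\,\mathsf{Only}_{\varnothing}\,p_F .$$

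**Lemma 5.** *Formula $\neg\chi_m$ is valid.*

**Proof.** Suppose that a play satisfies $\chi_m$. Then $a$ can prevent $p_{x_1}$, and $c$ can prevent each $p_{x_j}$.

If $a$ can prevent $p_{x_j}$ with $j<m$, then $\{a,c\}$ can prevent $p_{E_j}$. Since $c$ is not a culprit of $p_{E_j}$, agent $a$ can prevent it alone, and so can prevent $p_{x_{j+1}}$. By induction, $a$ can prevent every $p_{E_j}$.

Hence $\{a,b\}$ is not minimal for $p_{E_j}$. As the culprits of $p_{E_j}$ are exactly $a$ and $b$, agent $b$ can also prevent it alone. Therefore $\{a,b\}$ can prevent $p_{E_{m-3}}\vee p_{E_{m-1}}$, that is, $p_F$. But $p_F$ is true on some play and has no culprits. This contradicts item 4 of Lemma 1. ⊠

We now build a structure in which $\chi_m$ is true. Let $K(\varnothing)=\varnothing$, and for nonempty $Z$ let
$$K(Z)=\begin{cases}
\{a\}&\text{if }u\in Z\subseteq U,\\
\{c\}&\text{if }w\in Z\subseteq T_j\text{ for some }j,\\
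\{a,c\}&\text{if }\{u,w\}\subseteq Z\subseteq U\cup T_j\text{ for some }j,\\
\{a,b\}&\text{if }Z\text{ is an edge},\\
\varnothing&\text{if }F\subseteq Z,\\
\{a,b,c\}&\text{otherwise.}
\end{cases}$$
These cases are mutually exclusive. Let $\mathcal M_m$ be a structure with this $\Omega$ and $K$. Its function $W$ does not matter for $\Phi_R$. Under the valuation $\|p_y\|=\{y\}$, formula $\chi_m$ is true, so $\neg\chi_m$ does not hold in $\mathcal M_m$.

The key point is that changing $K$ on a single edge yields a genuine structure, and almost any edge will do.

**Lemma 6.** *For each $i$ with $2\le i\le m-4$, there is a genuine structure $(\Omega,W_i,K_i)$ such that $K_i(Z)=K(Z)$ for all $Z\ne E_i$.*

**Proof.** Call $x_j$ *left* if $j\le i$ and *right* otherwise. An edge is left or right if both of its points are. Thus $E_i$ is the only edge that is neither. Every left point lies in a left edge, and all four points of $F$ are right. Call a set *light* if it contains at most one right point.

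For $C\subseteq\{a,b,c\}$, define a family $\mathcal D(C)$ of subsets of $\Omega$ as follows.

| $C$ | members of $\mathcal D(C)$ |
|---|---|
| $\varnothing$ | the empty set |
| $\{a\}$ | subsets of $U$, and subsets of left edges |
| $\{b\}$ | subsets of left edges |
| $\{c\}$ | subsets of the sets $T_j$ |
| $\{a,b\}$ | light sets without $w$, and all edges |
| $\{b,c\}$ | light sets without $u$ |
| $\{a,c\}$ | light sets that omit $u$ or $w$, and subsets of the sets $U\cup T_j$ |
| $\{a,b,c\}$ | sets that do not contain $F$ |

Put $W_i(Z)=\{C\subseteq\mathcal A\mid Z\in\mathcal D(C\cap\{a,b,c\})\}$, and let $K_i(Z)$ be the union of its minimal members. Agents other than $a,b,c$ belong to no minimal member.

**Claim 1.** *This structure is genuine.*

**Proof of Claim.** Each family contains $\varnothing$ and is closed under subsets, and (a) is immediate. Let $Y\in\mathcal D(C)$ and $Z\in\mathcal D(D)$, where $C$ and $D$ are nonempty and disjoint. We check that $Y\cup Z\in\mathcal D(C\cup D)$.

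- For $\{a\}$ and $\{b\}$, the union has no right points and omits $w$.
- For $\{b\}$ and $\{c\}$, the union is light and omits $u$.
- For $\{a\}$ and $\{c\}$, the union either lies in some $U\cup T_j$, or is light and omits $u$.
- For a pair and a single agent, the union has at most $2+1$ right points, so it does not contain $F$.

The case in which $C$ or $D$ is empty is trivial. This gives (c). Taking $Z=\varnothing$ shows that $\mathcal D(C)$ grows with $C$, which gives (b). ⊠

**Claim 2.** *$K_i(Z)=K(Z)$ for all $Z\ne E_i$.*

**Proof of Claim.** Both sides are empty if $Z=\varnothing$ or $F\subseteq Z$. For the other sets, the table below lists the minimal members of $W_i(Z)$. We write $ab$ for $\{a,b\}$, and so on. Within each of the four groups, the first applicable line is used.

| group | condition | minimal coalitions |
|---|---|---|
| $u\in Z$, $w\notin Z$ | $Z\subseteq U$ | $a$ |
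| | light | $ab,\ ac$ |
| | otherwise | $abc$ |
| $u\notin Z$, $w\in Z$ | $Z\subseteq T_j$ for some $j$ | $c$ |
| | light | $ac,\ bc$ |
| | otherwise | $abc$ |
| $u,w\in Z$ | $Z\subseteq U\cup T_j$ for some $j$ | $ac$ |
| | otherwise | $abc$ |
| $u,w\notin Z$ | one left point only | $a,\ b,\ c$ |
| | one right point only | $ab,\ c$ |
| | a left edge | $a,\ b$ |
| | a right edge | $ab$ |
| | light | $ab,\ ac,\ bc$ |
| | otherwise | $abc$ |

On each line, the union of the listed coalitions is $K(Z)$. ⊠

The two claims prove the lemma. ⊠

**Lemma 7.** *If $m\ge2^{2^k}+6$, then every valid formula of $\Phi_R$ with at most $k$ variables holds in $\mathcal M_m$.*

**Proof.** Fix such a formula and a valuation. The truth sets of its variables generate a Boolean algebra $\mathfrak B$ of at most $2^{2^k}$ subsets of $\Omega$. The truth sets of all its subformulae lie in $\mathfrak B$, because a modality sends a set $Z$ to $Z$, $\varnothing$, or $\Omega$.

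Lemma 6 allows $m-5>2^{2^k}$ values of $i$, so $E_i\notin\mathfrak B$ for one of them. Then $K$ and $K_i$ agree on $\mathfrak B$. By induction, every subformula has the same truth set in $\mathcal M_m$ as in $(\Omega,W_i,K_i)$. By Lemma 3, the truth set of the whole formula is $\Omega$. ⊠

**Theorem 1.** *Language $\Phi_R$ has a finite axiomatization if and only if $n\le2$. For $n\ge3$, it has no axiomatization, finite or infinite, with a bound on the number of variables in an axiom.*

**Proof.** For $n=1$, replace $\mathsf B_{\{a\}}$ by $\mathsf R_a$ and $\mathsf B_\varnothing\varphi$ by $\bot$ in Naumov and Tao's system. For $n=2$, use Lemma 4.

Let $n\ge3$, and suppose that every axiom is valid and has at most $k$ variables. Take $m$ as in Lemma 7. All axioms, and hence all derivable formulae, hold in $\mathcal M_m$. Formula $\neg\chi_m$ does not hold there, although it is valid by Lemma 5. ⊠

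## Axioms for Individual and Coalition Blame

In language $\Phi_{BR}$, individual blame is definable by the valid formula
$$\mathsf R_ap\leftrightarrow\bigvee_{C\subseteq\mathcal A\setminus\{a\}}\big(\mathsf B_{C\cup\{a\}}p\wedge\neg\mathsf B_Cp\big).\tag{2}$$
This formula mentions all $2^n$ coalitions. One might hope to derive it from small axioms, just as Naumov and Tao derive the combination of many strategies from an axiom about two. We determine exactly how small the axioms can be.

The *width* of a formula is the number of coalitions $C$ such that $\mathsf B_C$ occurs in it. In this section, $n\ge3$ and $h=\lfloor n/2\rfloor$.

**Lemma 8.** *Language $\Phi_{BR}$ has a finite axiomatization whose axioms have width at most $\binom nh$.*

**Proof.** Extend Naumov and Tao's axioms by
$$\mathsf B_{C\cup\{a\}}p\wedge\neg\mathsf B_Cp\to\mathsf R_ap\tag{3}$$
for all $a$ and $C$. Also, for each agent $a$ and each upward closed family $\mathcal U$ of subsets of $\mathcal A\setminus\{a\}$, add
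$$\bigwedge_{C\in\mathcal U^-}\mathsf B_Cp\ \wedge\bigwedge_{D\in\mathcal U^+}\neg\mathsf B_{D\cup\{a\}}p\ \to\ \neg\mathsf R_ap.\tag{4}$$
Here $\mathcal U^-$ consists of the minimal members of $\mathcal U$, and $\mathcal U^+$ consists of the maximal subsets of $\mathcal A\setminus\{a\}$ outside $\mathcal U$.

Axiom (3) is valid by (2). For (4), assume its premise and $\mathsf R_ap$. By (2), there is $C\subseteq\mathcal A\setminus\{a\}$ with $\mathsf B_{C\cup\{a\}}p$ and $\neg\mathsf B_Cp$. The first conjunction in (4) gives $C\notin\mathcal U$. Then $C\subseteq D$ for some $D\in\mathcal U^+$, which contradicts the second conjunction.

The families $\mathcal U^-$ and $\mathcal U^+$ are disjoint antichains, so their union contains no chain of three sets. By a theorem of Erdős (1945), such a family of subsets of an $(n-1)$-element set has size at most the sum of the two largest binomial coefficients $\binom{n-1}{j}$. This sum is $\binom nh$. The other axioms have width at most $3\le\binom nh$.

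Formula (2) follows propositionally from (3), (4), and Monotonicity. One direction is (3). For the other, take a truth assignment that satisfies these axioms and falsifies the disjunction in (2). The family $\mathcal U=\{C\subseteq\mathcal A\setminus\{a\}\mid\mathsf B_Cp\text{ is true}\}$ is upward closed, and the premise of (4) is true for it. So $\mathsf R_ap$ is false.

Provably equivalent formulae can be interchanged under $\mathsf N$, and also under $\mathsf B_C$ by Lemma 3 of Naumov and Tao (2019). Thus, by (2), every formula is provably equivalent to one in $\Phi_B$. Completeness now follows from their theorem. ⊠

**Lemma 9.** *Every axiomatization of $\Phi_{BR}$ has an axiom of width at least $\binom nh$.*

**Proof.** For a family $\mathcal V$ of coalitions, define a structure $\mathcal M(\mathcal V)$ on $\Omega=\{0,1\}$. Let $W(\{1\})=\mathcal V$, let $W(\varnothing)$ contain all coalitions, and let $W(\{0\})$ and $W(\Omega)$ be empty. Let $K(\{1\})=\mathcal A$, and let $K$ be empty elsewhere. This structure is genuine provided that $\mathcal V$ is upward closed, $\varnothing\notin\mathcal V$, and every agent lies in a minimal member of $\mathcal V$.

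Fix an agent $a$, and let $\mathcal V=\{C\mid |C\setminus\{a\}|\ge h\}$. Formula (2) does not hold in $\mathcal M(\mathcal V)$: when $\|p\|=\{1\}$, its left side is true at $1$ and its right side is false.

For a coalition $M$ of size $h$, obtain $\mathcal V_M$ from $\mathcal V$ by adding $M$ if $a\in M$ and removing $M$ if $a\notin M$. Family $\mathcal V_M$ contains all coalitions of size above $h$ and none of size below $h$. So it is upward closed and omits $\varnothing$.

The coalition $M\cup\{a\}$ is a minimal member of $\mathcal V_M$. This is clear if $a\in M$. If $a\notin M$, its subsets of size $h$ are $M$ and sets containing $a$, and none of these is in $\mathcal V_M$.

Any agent other than $a$ lies in some $h$-element set $Y\subseteq\mathcal A\setminus\{a\}$. If $Y\neq M$, then $Y$ is a minimal member of $\mathcal V_M$. If $Y=M$, then the agent lies in $M\cup\{a\}$. Hence $\mathcal M(\mathcal V_M)$ is genuine.

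A valid formula of width less than $\binom nh$ omits $\mathsf B_M$ for some $M$ of size $h$. It therefore has the same truth sets in $\mathcal M(\mathcal V)$ as in $\mathcal M(\mathcal V_M)$, and it holds in $\mathcal M(\mathcal V)$ by Lemma 3. So axioms of this width cannot derive (2). ⊠

Lemmas 8 and 9 give the following theorem.

**Theorem 2.** *For $n\ge3$, the least $k$ such that $\Phi_{BR}$ has an axiomatization with all axioms of width at most $k$ is $\binom{n}{\lfloor n/2\rfloor}$. A finite axiomatization attains this value.*

In particular, no list of schemes with a bounded number of coalition terms is complete for all finite sets of agents.

## Complexity

In this section, the input is a set $\mathcal A$ and a formula $\varphi$, with all coalitions written as lists. We denote the length of the input by $\ell$.

### Upper Bounds

Let $\Omega$ be the set of truth assignments to the variables of $\varphi$. Let $\Theta$ contain $\theta$ for each subformula $\mathsf B_C\theta$ or $\mathsf R_C\theta$, and $\neg\psi$ for each subformula $\mathsf N\psi$.

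A *guess* marks some of the subformulae that begin with a modality. It determines a set $[\chi]\subseteq\Omega$ for every subformula $\chi$ and its negation. Variables and connectives have their usual meaning. For marked formulae, $[\mathsf N\psi]=\Omega$ and $[\mathsf B_C\theta]=[\theta]$, and likewise $[\mathsf R_C\theta]=[\theta]$. For unmarked formulae these sets are empty. Membership in $[\chi]$ can be decided in polynomial time.

We regard a pair $(D,\theta)$ with $\theta\in\Theta$ as a name for the veto $(D,[\theta])$, and we speak of packings of such pairs.

**Definition 9.** A *certificate* consists of a guess, an assignment $\omega_0\in[\varphi]$, and a set $T$ of pairs $(C,\theta)$ with $\theta\in\Theta$, such that:

1. if a packing $S\subseteq T$ inside $C$ covers $[\theta]$, then $(C,\theta)\in T$;
2. $\mathsf N\psi$ is marked if and only if $(\varnothing,\neg\psi)\in T$;
3. $\mathsf B_C\theta$ is marked if and only if $(C,\theta)\in T$;
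4. $\mathsf R_C\theta$ is marked if and only if $C$ is a subset of a minimal $D$ with $(D,\theta)\in T$;
5. $(\varnothing,\theta)\notin T$ whenever $\omega_0\in[\theta]$.

**Lemma 10.** *Formula $\varphi$ is satisfiable if and only if it has a certificate.*

**Proof.** $(\Rightarrow)$ Let $\omega_0$ be the assignment at a play that satisfies $\varphi$. Let $T$ contain $(C,\theta)$ when $C$ can prevent $\theta$, and mark subformulae according to conditions 2–4. Note that $\mathsf N\psi$ is true exactly when $\varnothing$ can prevent $\neg\psi$. By induction, any play satisfies a subformula $\chi$ if and only if its assignment lies in $[\chi]$. Conditions 1 and 5 follow from Lemma 1.

$(\Leftarrow)$ Take the veto game on $\Omega$ with the vetoes named in $T$, and interpret each variable $p$ as $[p]$. By Lemma 2 and condition 1, coalition $C$ can prevent $[\theta]$ if and only if $(C,\theta)\in T$. By induction and conditions 2–4, a play $(\delta,\omega)$ satisfies a subformula $\chi$ if and only if $\omega\in[\chi]$. By condition 5, outcome $\omega_0$ occurs in a play. ⊠

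**Lemma 11.** *Satisfiability is in NEXPTIME for $\Phi$, in EXPTIME for $\Phi_{BR}$, and in $\Sigma_3^p$ for $\Phi_B$.*

**Proof.** There are $2^n|\Theta|$ pairs. A packing has at most $n+|\Theta|$ of them, so there are $2^{O(\ell^2)}$ packings. Thus a certificate can be guessed and checked in exponential time.

For $\Phi_{BR}$, note that condition 1 makes $\{C\mid(C,\theta)\in T\}$ upward closed. So for a marked $\mathsf R_a\theta$, condition 4 asks for a coalition $D$ with $(D\cup\{a\},\theta)\in T$ and $(D,\theta)\notin T$. For an unmarked one, it says that $(D\cup\{a\},\theta)\in T$ implies $(D,\theta)\in T$ for all $D$.

Enumerate the guess, $\omega_0$, and a witness $D$ for each marked $\mathsf R_a\theta$. There are $2^{O(\ell^2)}$ choices. For each choice, all conditions on $T$ are Horn clauses in the statements "$(C,\theta)\in T$". There are $2^{O(\ell^2)}$ clauses, and Horn satisfiability is in polynomial time.

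For $\Phi_B$, fix the guess and $\omega_0$. Conditions 2, 3, and 5 give a list $T^+$ of required pairs and a list $T^-$ of forbidden pairs, both of polynomial size. Let $T^*$ contain $(C,\theta)$ when some packing $S\subseteq T^+$ inside $C$ covers $[\theta]$. A union of packings inside pairwise disjoint coalitions is a packing. So $T^*$ is the least superset of $T^+$ that satisfies condition 1.

Hence $\varphi$ is satisfiable if and only if there *exist* a guess and $\omega_0\in[\varphi]$ such that, for *all* $(C,\theta)\in T^-$ and all packings $S\subseteq T^+$ inside $C$, there *exists* $\omega\in[\theta]$ not covered by $S$. This is a $\Sigma_3^p$ condition. ⊠

### Coalition Blame

**Lemma 12.** *Satisfiability for $\Phi_B$ is $\Sigma_3^p$-hard.*

**Proof.** Truth of quantified Boolean formulae $\exists\bar x\,\forall y_1\dots y_n\,\exists\bar z\ \alpha$ is $\Sigma_3^p$-complete (Stockmeyer 1976; Wrathall 1976). Let $\mathcal A=\{1,\dots,n\}$ and
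$$\varphi:=\bigwedge_j(\mathsf Nx_j\vee\mathsf N\neg x_j)\wedge\bigwedge_i\big(\overline{\mathsf N}\mathsf B_{\{i\}}y_i\wedge\overline{\mathsf N}\mathsf B_{\{i\}}\neg y_i\big)\wedge\alpha\wedge\neg\mathsf B_{\mathcal A}\alpha.$$

Suppose that a play satisfies $\varphi$. Then $\bar x$ has the same value on all plays. For any $s\in\{0,1\}^n$, coalition $\mathcal A$ can prevent the statement $\bar y\ne s$, but it cannot prevent $\alpha$. So some play satisfies $\alpha$ and $\bar y=s$. Thus the quantified formula is true.

Conversely, suppose that it is true, with witnesses $\bar x^*$ and $\bar z(\bar y)$. Take $\Delta=\{0,1\}$, and let the only outcome of profile $\delta$ be the assignment $(\bar x^*,\delta,\bar z(\delta))$. Every play of this game satisfies $\varphi$. ⊠

### Programs

For the other two lower bounds, we simulate logic programs over the domain $\{0,1\}$. A *program* is a finite set of rules
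$$H(\bar t_0)\leftarrow Q_1(\bar t_1),\dots,Q_k(\bar t_k),\qquad k\ge0.$$
Predicates have positive arity. Arguments are program variables or the constants $0$ and $1$, except that in a *choice rule* the last argument of the head is the symbol $*$. There is a distinguished unary predicate $\mathit{Goal}$.

An interpretation $I$ gives each predicate $Q$ a set $Q^I$ of bit strings whose length is the arity of $Q$. It satisfies a rule if, for every assignment $g$ of bits to the variables of the rule,
$$g(\bar t_j)\in Q_j^I\text{ for all }j\ge1\quad\text{implies}\quad g(\bar t_0)\in H^I.$$
For a choice rule, the conclusion must hold for at least one replacement of $*$ by a bit. A program is *consistent* if some interpretation satisfies all its rules and makes $\mathit{Goal}$ empty.

**Lemma 13.** *Consistency is EXPTIME-hard for programs without choice rules and NEXPTIME-hard in general. Both statements remain true if the predicates within each rule are required to be pairwise distinct.*

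**Proof.** It is EXPTIME-complete to decide whether a given Datalog program over $\{0,1\}$ derives a given ground atom. This is the program complexity of Datalog (Dantsin et al. 2001). Pad any nullary predicates with the argument $0$, and add a rule deriving $\mathit{Goal}(0)$ from the given atom. The result is consistent exactly when the atom is not derived, and EXPTIME is closed under complement.

The following problem is NEXPTIME-complete (Babai, Fortnow, and Lund 1991). Given a Boolean formula $\beta(\bar z,\bar x_1,\bar x_2,\bar x_3,y_1,y_2,y_3)$, where the tuples $\bar x_i$ have a common length $s$, is there $f\colon\{0,1\}^s\to\{0,1\}$ such that $\beta$ is true whenever $y_i=f(\bar x_i)$ for $i=1,2,3$?

Write $\beta$ as a circuit of NAND gates. Take four rules with empty bodies that list the truth table of a ternary predicate $\mathit{Nand}$. Add the choice rule $F(\bar x,*)\leftarrow$ and the rule
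$$\mathit{Goal}(0)\leftarrow F(\bar x_1,y_1),\ F(\bar x_2,y_2),\ F(\bar x_3,y_3),\ \Gamma.$$
Here $\Gamma$ has one $\mathit{Nand}$ atom for each gate, with a variable for each wire and the constant $0$ for the output.

If $f$ exists, its graph and the truth table witness consistency. Conversely, in any witness of consistency, $F$ contains the graph of some $f$ and $\mathit{Nand}$ contains the truth table. Since $\mathit{Goal}$ is empty, this $f$ is as required.

Finally, replace each occurrence $Q(\bar t)$ in a rule body by $Q'(\bar t)$ for a fresh predicate $Q'$, and add the rule $Q'(\bar x)\leftarrow Q(\bar x)$. This preserves consistency in both directions and makes the predicates in each rule distinct. ⊠

### Individual Blame and Accomplices

Fix a program with distinct predicates in each rule. We construct a set of agents and a formula $\varphi$. The idea is that a string will belong to predicate $Q$ when the coalition encoding it can prevent a variable $p_Q$.

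**Agents.** There is one special agent, the *clerk*. For each predicate $Q$, there is a set $\mathcal A_Q$ of agents $(Q,i,e)$, where $i$ is an argument position and $e$ is a bit. The *code* of a string $s$ is the coalition $\langle Q,s\rangle=\{(Q,i,s_i)\}_i$.

Let $r$ be the rule $H(\bar t_0)\leftarrow Q_1(\bar t_1),\dots,Q_k(\bar t_k)$. For each variable $v$ of $r$ and each bit $e$, the nonempty coalition $D_{r,v,e}$ consists of

- the agents $(H,i,e)$ such that the $i$-th entry of $\bar t_0$ is $v$;
- the agents $(Q_j,i,1-e)$ such that the $i$-th entry of $\bar t_j$ is $v$.

The coalition $D_r$ consists of

- the clerk;
- the agents $(H,i,e)$ such that the $i$-th entry of $\bar t_0$ is the constant $e$ or the symbol $*$;
- the agents $(Q_j,i,1-e)$ such that the $i$-th entry of $\bar t_j$ is the constant $e$.

For an assignment $g$, put $U_{r,g}=D_r\cup\bigcup_vD_{r,v,g(v)}$. Because the predicates of $r$ are distinct, the coalitions in this union are pairwise disjoint, and the following two properties hold.

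- **(P1)** The code $\langle Q_j,s\rangle$ is disjoint from $U_{r,g}$ if and only if $s=g(\bar t_j)$.
- **(P2)** If $r$ is not a choice rule, then $U_{r,g}\cap\mathcal A_H=\langle H,g(\bar t_0)\rangle$. For a choice rule, this intersection is the union of the two codes obtained by replacing $*$ with $0$ and with $1$.

**Formula.** The propositional variables are $p_Q$, $q_r$, and $q_{r,v,e}$. For each rule $r$, let
$$\psi_r:=q_r\vee\Big(p_H\wedge\bigwedge_j\neg p_{Q_j}\wedge\bigwedge_v\neg(q_{r,v,0}\wedge q_{r,v,1})\Big).$$
Formula $\varphi$ is the conjunction of

1. all propositional variables $p_Q$;
2. $\mathsf{Only}_{D_r}\psi_r$ and $\mathsf{Only}_{D_{r,v,e}}\,q_{r,v,e}$, for all $r,v,e$;
3. $\neg\mathsf R_a\,p_Q$ for all $Q$ and all $a\notin\mathcal A_Q$;
4. $\neg\mathsf R_a\,p_{\mathit{Goal}}$ for all agents $a$;
5. $\neg\mathsf R_{\{(H,i,0),(H,i,1)\}}\,p_H$ for each head predicate $H$ of a choice rule, where $i$ is its arity.

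The construction takes polynomial time. If there are no choice rules, then $\varphi\in\Phi_R$.

**Lemma 14.** *If $\varphi$ is satisfiable, then the program is consistent.*

**Proof.** Take a game with a play that satisfies $\varphi$, and put
$$Q^I=\{s\mid\langle Q,s\rangle\text{ can prevent }p_Q\}.$$
By items 1 and 4 and Lemma 1, set $\mathit{Goal}^I$ is empty.

Consider a rule $r$ and an assignment $g$ that makes its body true in $I$. By item 2, coalition $D_r$ can prevent $\psi_r$, and each $D_{r,v,g(v)}$ can prevent $q_{r,v,g(v)}$. By the choice of $g$, each $\langle Q_j,g(\bar t_j)\rangle$ can prevent $p_{Q_j}$. All these coalitions are pairwise disjoint by (P1). The formula
$$p_H\to\psi_r\vee\bigvee_vq_{r,v,g(v)}\vee\bigvee_jp_{Q_j}$$
is a tautology, so their union can prevent $p_H$.

Let $M$ be a minimal subset of this union that can prevent $p_H$. By items 1 and 3, $M\subseteq\mathcal A_H$, so $M\subseteq U_{r,g}\cap\mathcal A_H$. For a choice rule, item 5 shows that $M$ omits one of the two agents of the last position. By (P2), $M\subseteq\langle H,s\rangle$, where $s$ is $g(\bar t_0)$ with $*$, if present, replaced by a bit. Hence $s\in H^I$, and $I$ satisfies $r$. ⊠

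**Lemma 15.** *If the program is consistent, then $\varphi$ is satisfiable.*

**Proof.** Let $I$ witness consistency. Let $\Omega$ be the set of truth assignments to the propositional variables, and identify each Boolean formula with the set of assignments that satisfy it. Take the veto game with the vetoes
$$(D_r,\psi_r),\qquad(D_{r,v,e},q_{r,v,e}),\qquad(\langle Q,s\rangle,p_Q)\ \text{ for }s\in Q^I.$$

**Claim 3.** *A coalition $C$ can prevent*

- *$\psi_r$ if and only if $D_r\subseteq C$;*
- *$q_{r,v,e}$ if and only if $D_{r,v,e}\subseteq C$;*
- *$p_Q$ if and only if $\langle Q,s\rangle\subseteq C$ for some $s\in Q^I$.*

**Proof of Claim.** The "if" directions follow from Lemma 2. For the converse, let $S$ be a packing inside $C$. Every $D_r$ contains the clerk, so $S$ contains the veto $(D_r,\psi_r)$ for at most one rule $r$. Call this rule, if it exists, *active*.

Say that the active rule *fires* if $S$ contains a veto on $p_{Q_j}$ for each predicate $Q_j$ in its body, and a veto on $q_{r,v,0}$ or $q_{r,v,1}$ for each of its variables $v$. Let $\omega$ be the assignment that falsifies exactly

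- the variables $p_Q$ and $q_{r,v,e}$ on which $S$ has a veto;
- the variable $q_r$ of the active rule;
- the variable $p_H$ for the head of the active rule, if that rule fires.

Packing $S$ does not cover $\omega$. To see this, it suffices to check that $\omega$ falsifies $\psi_r$ for the active rule $r$. The disjunct $q_r$ is false. If $r$ fires, then $p_H$ is false. If it does not, then some $p_{Q_j}$ is true, or both $q_{r,v,0}$ and $q_{r,v,1}$ are true for some $v$. In every case the second disjunct is false.

So every formula covered by $S$ is false at $\omega$. If $S$ covers $\psi_r$, then $q_r$ is false, so $r$ is active and $D_r\subseteq C$. If $S$ covers $q_{r,v,e}$, then $S$ has a veto on it, and $D_{r,v,e}\subseteq C$.

If $S$ covers $p_Q$, then either $S$ has a veto on it, and we are done, or $Q$ is the head of a firing rule $r$. In the latter case, choose $g$ so that $S$ has a veto on $q_{r,v,g(v)}$ for every $v$. Then $U_{r,g}\subseteq C$. For each $j$, packing $S$ also contains a veto $(\langle Q_j,s_j\rangle,p_{Q_j})$ with $s_j\in Q_j^I$, and its coalition is disjoint from $U_{r,g}$. By (P1), $s_j=g(\bar t_j)$. Since $I$ satisfies $r$, property (P2) gives $s\in Q^I$ with $\langle Q,s\rangle\subseteq U_{r,g}\subseteq C$. ⊠

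By the claim, $D_r$ is the only minimal coalition for $\psi_r$, and $D_{r,v,e}$ is the only one for $q_{r,v,e}$. The minimal coalitions for $p_Q$ are the codes of the strings in $Q^I$. These are subsets of $\mathcal A_Q$ with one agent for each position, and there are none for $\mathit{Goal}$. Therefore $\varphi$ is satisfied by the play in which everybody passes and all variables are true. ⊠

Lemmas 11–15 give our last theorem.

**Theorem 3.** *When the finite set of agents is part of the input, satisfiability is*

1. *$\Sigma_3^p$-complete for $\Phi_B$;*
2. *EXPTIME-complete for $\Phi_R$ and for $\Phi_{BR}$;*
3. *NEXPTIME-complete for $\Phi$.*

*The last two lower bounds hold for formulae without $\mathsf N$, without $\mathsf B$, and without nested modalities. The third needs only the modalities $\mathsf R_D$ with $|D|\le2$.*

## Conclusion

The completeness theorem for coalition blame does not carry over in its original form to the individual members of minimal coalitions. Without coalition modalities, finite axiomatizability ends at two agents. With them, some axiom must mention $\binom n{\lfloor n/2\rfloor}$ coalitions when $n\ge3$.

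Theorems 1 and 2 concern axioms written in the stated languages, but Theorem 3 also limits what a change of language can achieve. Unless $\mathrm{EXPTIME}=\Sigma_3^p$, no polynomial-time translation from $\Phi_R$ into $\Phi_B$ preserves satisfiability. For accomplices, validity is not in NP, since otherwise $\mathrm{NEXPTIME}=\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem. So no sound and complete proof system with efficiently checkable proofs can give all valid formulae of $\Phi$ proofs of polynomial size.

Our veto games use the nondeterminism that Definition 2 allows. We leave open whether the same thresholds hold when every action profile has exactly one outcome.
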